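# Sharp Limits on the Global Quadratic Convergence of a Dual Algorithm for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's dual algorithm alternates a constraint step with a Kuhn–Tucker step. When progress is poor, a global step multiplies the penalty by $\rho$ and minimizes an augmented Lagrangian. We exhibit two ways in which the complete algorithm can miss quadratic convergence at a minimizer satisfying all the standard regularity conditions.

The first is a problem with a convex quadratic cost, one quadratic constraint, and two bounds. If the Kuhn–Tucker subproblems are solved to local optimality, the penalty diverges in every run with infinitely many outer iterations, whatever the starting point and initial penalty. If the global steps stop by balancing the two errors, the convergence is linear with ratio $\rho^{-2}$.

The second arises because the global step may also stop after reducing the error by a factor $\theta$. Suppose that $\rho\theta^2>1$, as with the published constants. For curved equality constraints, a nearly feasible start near the minimizer, and a large initial penalty, the convergence is linear with ratio $\theta$. This holds for any terminating inner method whose path stays in its initial level set and which tests for termination at bounded intervals.

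Conversely, $\rho\theta^2<1$ and a strengthened second-order condition imply that convergent runs with bounded multipliers and locally exact Kuhn–Tucker subproblem solutions converge quadratically. The threshold $\rho\theta^2=1$ is exact.

**Key Words.** Constrained optimization, multiplier methods, penalty updates, quadratic convergence, lower bounds.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad\text{s.t. } h(x)=0,\quad x\in\Omega, \tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$ are three times continuously differentiable and $\Omega$ is a polyhedron. Set

$$L(\lambda,x)=f(x)+\lambda^Th(x),\qquad L_p(\lambda,x)=L(\lambda,x)+p|h(x)|^2,$$

where $|\cdot|$ is the Euclidean norm. Following Hager (Ref. 1), we use the constraint error $C(x)=|h(x)|$ and the Kuhn–Tucker error $K(\lambda,x)$, which is the distance from $-\nabla_xL(\lambda,x)$ to the normal cone of $\Omega$ at $x$. Their sum is $E(\lambda,x)$. The least-squares multiplier $\mu(x)$ minimizes $K(\cdot,x)$, and we abbreviate

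$$K(x)=K(\mu(x),x),\qquad E(x)=K(x)+C(x).$$

The algorithm of Ref. 1, which develops Ref. 2, reduces $C$ and $K$ in separate local steps and falls back on a Global Step when they fail. When $\Omega$ is described by equations and the penalty is fixed, the local steps converge quadratically near a regular minimizer (Ref. 1, Corollary 5.1). The Global Step has a global convergence property as the penalty tends to infinity (Ref. 1, Theorem 6.1). For the complete algorithm to converge quadratically, the local steps must eventually take over. This is not proved in Ref. 1, and we find two obstructions to it. Neither contradicts the two theorems just cited.

The first obstruction comes from bounds. Ref. 1 converts inequalities to equations for the analysis, but treats them directly in the implementation. Restoring feasibility can then release an active bound, and the multiplier estimate jumps. Section 3 gives a five-variable problem for which this prevents the local steps from taking over in every infinite run with locally optimal subproblem solutions.

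The second obstruction occurs without inequalities. For curved constraints, the local steps need an error of order $p^{-1/2}$ in order to succeed. Each failure multiplies $p$ by $\rho$, while the error may only be multiplied by $\theta$. If $\rho\theta^2>1$, the region of fast convergence shrinks more quickly than the iterates approach it. Section 4 proves that this happens, from suitable starting data, for a broad class of inner methods with arbitrary preconditioning. The implementation in Ref. 1 has $\rho\theta^2=1.8$. Section 5 proves that quadratic convergence follows once both obstructions are excluded.

Related methods behave better. Robinson (Ref. 3) proves local quadratic convergence, with inequalities, for the linearly constrained Lagrangian method, and Birgin and Martínez (Ref. 4) obtain local rates for inexact restoration. Both take their multipliers from the subproblems. Conn, Gould, and Toint (Ref. 5) show under regularity assumptions that their augmented Lagrangian method eventually stops changing the penalty. Diffenderfer and Hager (Refs. 6 and 7) prove global and local quadratic convergence for NPASA, a successor of the dual algorithm with different error estimators and explicit inequality multipliers. Our examples concern the original scheme, and we make no claim against NPASA.

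Earlier examples by Byrd (Ref. 8) and by Wu, Wang, and Hu (Ref. 9) show that certain SQP methods lack one-step superlinear convergence in $x$. There, a fast rate survives over two steps or in the primal–dual pair. In our examples, the errors are bounded below by a geometric sequence.

Two ingredients of our arguments are known. The discontinuity of residuals based on the normal cone is familiar from gradient projection methods; see Calamai and Moré (Ref. 10). That a curved valley admits only short straight segments underlies the lower bound of Jarre (Ref. 11) and the step-count model of Brooks (Ref. 12). Our contribution is to show that the multiplier and penalty updates make these effects permanent, and to find the conditions that prevent this.

## 2. Algorithm and Assumptions

We restate subroutine MIN of Ref. 1, Section 9, with parameters $p_0>0$, $\rho>1$, and $0\le\theta<1$. The published values are $p_0=10$, $\rho=5$, $\theta=0.6$. Let $\sigma=0.95$. Outer iteration $k$ starts from $x_k\in\Omega$, $\lambda_k$, and $p=p_k$, with $E_k=E(\lambda_k,x_k)$.

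**Step 1. Constraint Step.** Starting at $w=x_k$, replace $w$ by $w+sd$, where

$$d=\arg\min\{|d|:\nabla h(w)d=-h(w),\ w+d\in\Omega\}$$

and $s$ is the first of $1,1/2,1/4,\dots$ with $C(w+sd)\le(1-s/2)C(w)$. Do this at least once, and repeat until $C(w)\le K(w)$. Call the result $w_0$.

**Step 2. Kuhn–Tucker Step.** Set $\Lambda_0=\mu(w_0)$ and $K_0=K(w_0)$. Obtain $w_{i+1}$ from the subproblem

$$\min\{L(\Lambda_i,x)+p|h(x)-h(w_i)|^2:\ \nabla h(w_i)(x-w_i)=0,\ x\in\Omega\}. \tag{2}$$

If $K(w_{i+1})\le\sigma K_i$, set $\Lambda_{i+1}=\mu(w_{i+1})$ and $K_{i+1}=K(w_{i+1})$. Otherwise, retain the old values. At each index $J\ge1$, go to Step 3 if one of the following holds:

- (F1) $K(\Lambda_J,w_J)\le4C(w_J)$ and $E(\Lambda_J,w_J)>\sigma E_k$;
- (F2) $K(\Lambda_J,w_J)>4C(w_J)\ge2E_k$;
- (F3) $J\ge2$ and $K_J=K_{J-1}=K_{J-2}$.

If none holds and $K(\Lambda_J,w_J)\le4C(w_J)$, the outer iteration *succeeds*, with $(x_{k+1},\lambda_{k+1},p_{k+1})=(w_J,\Lambda_J,p_k)$. Otherwise, continue Step 2.

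**Step 3. Global Step.** Set $p=p_{k+1}=\rho p_k$ and $\Lambda=\Lambda_J$. Starting from $w_J$, minimize $L_p(\Lambda,\cdot)$ over $\Omega$ until a point $w$ passes either of the tests

$$K(\Lambda+2ph(w),w)\le C(w), \tag{3a}$$

$$E(w)\le\theta E_k. \tag{3b}$$

Set $x_{k+1}=w$ and $\lambda_{k+1}=\mu(w)$.

Ref. 1 also leaves Step 1 if the linearization is inconsistent or after 40 iterations. We omit these safeguards; in the slow iterations exhibited below, Step 1 ends after one Newton step. A run is *infinite* if it completes infinitely many outer iterations and $E_k>0$ for every $k$. Observe that

$$E_{k+1}\le5C(x_{k+1})\ \text{ after a success},\qquad E_{k+1}\le2C(x_{k+1})\ \text{ after (3a)}. \tag{4}$$

Linear equations in $\Omega$ can be eliminated by an orthonormal change of coordinates. Hence, near a feasible point $x^*$, we write

$$\Omega=\{x:g_j^T(x-x^*)\ge0,\ j\in I\}.$$

Let $F$ be the face on which all these inequalities are active, and let $P(x)$ be the orthogonal projector onto

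$$T(x)=\{d:\nabla h(x)d=0,\ g_j^Td=0\text{ for }j\in I\}.$$

We call $x^*$ a *regular minimizer* if the $g_j$ and the rows of $\nabla h(x^*)$ are linearly independent, $\nabla_xL(\lambda^*,x^*)=\sum\nu_j^*g_j$ with every $\nu_j^*>0$, and $\nabla_x^2L(\lambda^*,x^*)$ is positive definite on $T(x^*)$.

Throughout, $\Delta$ is a sufficiently small closed ball centered at a regular minimizer. The letters $a$ and $c$ denote small and large positive constants, independent of the penalty and of $k$. We say that (2) is *solved over $\Delta$* if $w_{i+1}$ is a global minimizer under the additional constraint $x\in\Delta$. This is the convention of Ref. 1, Theorem 4.1.

On $\Delta$, there is a unique decomposition

$$\nabla f(x)=-\nabla h(x)^T\lambda(x)+\sum_{j\in I}\nu_j(x)g_j+P(x)\nabla f(x), \tag{5}$$

with Lipschitz continuous coefficients and $\nu_j(x)\ge a$. Therefore,

$$\mu(x)=\lambda(x),\qquad K(x)=|P(x)\nabla f(x)|,\qquad x\in F\cap\Delta. \tag{6}$$

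For $S\subset I$, let $\mu^S(x)$ minimize the distance from $\nabla_xL(\lambda,x)$ to the cone generated by $\{g_j:j\in S\}$. By independence, $\mu^S$ is single-valued and continuous on $\Delta$. It equals $\mu(x)$ when $S$ is the active set at $x$. If $S\ne I$, the minimal distance at $x^*$ is positive, since every $\nu_j^*>0$. Thus,

$$K(x)\ge a,\qquad x\in(\Omega\setminus F)\cap\Delta. \tag{7}$$

We also have

$$|x-x^*|\le cE(x),\qquad x\in\Omega\cap\Delta. \tag{8}$$

Off $F$, this follows from (7). On $F$, it follows from the inverse function theorem, since the Kuhn–Tucker system on that face has a nonsingular Jacobian.

Finally, we use Finsler's lemma (see Ref. 13): If a symmetric matrix $W$ is positive definite on the null space of $M$, then $W+cM^TM$ is positive definite for large $c$.

## 3. Active Bounds

Arbitrarily close to $x^*$, the estimate $\mu(x)$ can be near any of the vectors $\lambda^S=\mu^S(x^*)$. This suggests the following condition.

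**(H)** For every $S\subset I$, the matrix $\nabla_x^2L(\lambda^S,x^*)$ is positive definite on $T(x^*)$.

At a regular minimizer, (H) is automatic if $I$ is empty or $h$ is affine. Its semidefinite form is necessary for the local steps to be stable.

**Proposition 3.1.** Suppose that $x^*$ is a regular minimizer and $d^T\nabla_x^2L(\lambda^S,x^*)d<0$ for some $S\subset I$ and $d\in T(x^*)$. Fix $p$, and let (2) be solved over $\Delta$. Then, there are feasible starting points tending to $x^*$ whose iterates $w_1$ stay bounded away from $x^*$.

**Proof.** By independence, there are feasible points $w\to x^*$ with active set $S$. Step 1 leaves them fixed. The cost in (2) converges uniformly on $\Delta$ to $\Psi=L_p(\lambda^S,\cdot)$. Since $\nabla\Psi(x^*)^Td=0$ and $|h(x^*+sd)|^2=O(s^4)$, we can fix a small $s>0$ with $\Psi(x^*+sd)<\Psi(x^*)$. The points $w+sP(w)d$ are eventually feasible in (2), lie in $\Delta$, and tend to $x^*+sd$. Hence, no subsequence of the minimizers tends to $x^*$. □

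A single bad step might be followed by quadratic convergence. To make the failure permanent, we use two bounds, one for each sign of $h$. With $x=(u,v,y,z_1,z_2)$ and $\gamma>0$, consider

$$\text{minimize}\quad u^2+v^2+2\gamma(z_1+z_2), \tag{9a}$$

$$\text{subject to}\quad y+u^2-v^2+z_1-z_2=0,\qquad z_1\ge0,\quad z_2\ge0. \tag{9b}$$

The unique solution is $x^*=0$, with $\lambda^*=0$. It is regular, and the constraint gradients are independent everywhere. The space $T(0)$ is the $(u,v)$-plane, where the Hessian of $L$ is $2\,\mathrm{diag}(1+\lambda,1-\lambda)$. The multipliers $\lambda^S$ are $0$ and $\pm\gamma$, so (H) holds exactly when $\gamma<1$.

**Theorem 3.1.** Let $\gamma>1$ and $\omega=(\gamma-1)/2$. Consider any infinite run of MIN on (9), with any starting point and any $p_0,\rho,\theta$, in which each $w_{i+1}$ is a local minimizer of (2). Then:

(a) $x_k\to0$ and $p_k\to\infty$.

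(b) For every large $k$ with $h(x_k)\ne0$, the point $w_1$ of iteration $k$ satisfies

$$\max\{E_k,C(w_1)\}\ge\frac{\omega}{2p_0}\,\rho^{-k}.$$

(c) If all but finitely many Global Steps end at points satisfying (3a), then every sufficiently late iteration calls the Global Step, and

$$C(x_{k+1})/C(x_k)\to\rho^{-2}.$$

Moreover, $E_k$ and $|x_k|$ lie between positive multiples of $\rho^{-2k}$ for large $k$.

The hypothesis in (c) holds if the Global Steps are solved exactly. It also holds if (3b) is omitted, as in the outline of the algorithm in Ref. 1, Section 1.

We first record some formulas, assuming $\gamma>1$. We have

$$K(\lambda,x)^2=\lambda^2+4u^2(1+\lambda)^2+4v^2(1-\lambda)^2+r_1^2+r_2^2. \tag{10}$$

Here, $r_1=2\gamma+\lambda$ if $z_1>0$, and $r_1=\min\{2\gamma+\lambda,0\}$ if $z_1=0$. The term $r_2$ is defined in the same way from $z_2$ and $2\gamma-\lambda$. Each term of (10) is convex in $\lambda$ and has a minimizer in $[-2\gamma,2\gamma]$. Hence, for all $x\in\Omega$,

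$$|\mu(x)|\le2\gamma,\qquad|\lambda|\le K(\lambda,x). \tag{11}$$

If $E(\lambda,x)\le1/2$, then (10) gives $z=0$ and $|(u,v)|\le K(\lambda,x)$, and so $|x|\le2E(\lambda,x)$. When $z=0$,

$$\mu(x)=\frac{-4(u^2-v^2)}{1+4u^2+4v^2},\qquad K(x)\le2|(u,v)|. \tag{12}$$

By (11), the test (3a) implies $|\Lambda+2ph(w)|\le|h(w)|$. For $p\ge1$, this yields

$$\frac{|\Lambda|}{2p+1}\le C(w)\le\frac{|\Lambda|}{2p-1}. \tag{13}$$

**Lemma 3.1.** Under the hypotheses of Theorem 3.1, consider a subsequence of outer iterations with $h(x_k)\ne0$ and $p_kE_k^2\to0$. Then, $K_0\to\sqrt2\,\gamma$, the point $w_1=(u,v,y,z)$ has $z=0$, and

$$p_kC(w_1)\to\omega,\qquad p_k(u^2+v^2)\to\omega,\qquad p_k|u^2-v^2|\to\omega.$$

**Proof.** The isometry $(u,v,y,z_1,z_2)\mapsto(v,u,-y,z_2,z_1)$ preserves $f$ and $\Omega$ and reverses the sign of $h$. We may therefore assume that $h(x_k)<0$.

Since $E_k\to0$, we eventually have $x_k=(\bar u,\bar v,\bar y,0,0)=O(E_k)$. The direction in Step 1 is

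$$d=t(2\bar u,-2\bar v,1,1,0),\qquad t=\frac{C(x_k)}{2+4\bar u^2+4\bar v^2}>0.$$

Since $h(x_k+d)=4t^2(\bar u^2-\bar v^2)$, the full step is accepted. The new point has $z_1>0$ and $z_2=0$. There, (10) converges to $\lambda^2+(2\gamma+\lambda)^2$, uniformly for $|\lambda|\le2\gamma$. Thus, Step 1 stops, and

$$w_0=O(E_k),\qquad p_kC(w_0)\to0,\qquad\Lambda_0\to-\gamma,\qquad K_0\to\sqrt2\,\gamma.$$

Let $u_0,v_0$ be the first two components of $w_0$. In (2), the linear equation determines $y$, and

$$h(x)-h(w_0)=(u-u_0)^2-(v-v_0)^2.$$

The cost is strictly increasing in $z_1$ and $z_2$, so a local minimizer has $z=0$. Put

$$(U,V)=\sqrt{p_k}\,(u-u_0,v-v_0),\qquad(U_0,V_0)=\sqrt{p_k}\,(u_0,v_0),\qquad D=U^2-V^2.$$

Then, $(U_0,V_0)\to0$, and $(U,V)$ is a local minimizer of

$$(U+U_0)^2+(V+V_0)^2+\Lambda_0D+D^2.$$

With $\tau=1+\Lambda_0+2D$, the first-order conditions and the second-order condition in $U$ are

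$$\tau U=-U_0,\qquad(2-\tau)V=-V_0,\qquad\tau+4U^2\ge0.$$

If $\tau\ge1$ along a subsequence, then $U\to0$ and $\tau\le1+\Lambda_0+2U^2\to1-\gamma$, which is impossible. Hence, $\tau<1$ eventually, $V\to0$, and $\tau=1-\gamma+2U^2+o(1)$.

The second-order condition now gives $6U^2\ge\gamma-1-o(1)$. Therefore, $\tau\to0$ and $U^2\to\omega$. The three limits follow. □

**Proof of Theorem 3.1.** If $C(w_1)\ge E_k$, then (F1) or (F2) holds at $J=1$, and the Global Step is called.

(a) Suppose that $p_k$ is bounded. Then, all late iterations succeed, $p_k$ is eventually constant, and $E_k\to0$. By (4), the late iterates are infeasible. Lemma 3.1 gives $C(w_1)>E_k$ for large $k$, a contradiction. Thus, $p_k\to\infty$. By (4), (11), and (13), for large $k$,

$$E_{k+1}\le\max\{\sigma E_k,\ \theta E_k,\ 4\gamma/(2p_{k+1}-1)\}.$$

It follows that $E_k\to0$ and $x_k\to0$.

(b) Along any subsequence of infeasible iterates with $E_k<\omega/(2p_k)$, Lemma 3.1 applies, and eventually $C(w_1)>\omega/(2p_k)$. Now use $p_k\le\rho^kp_0$.

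(c) By (4), (11), and (13), each late Global Step leaves $p_{k+1}E_{k+1}\le4\gamma$. A success does not increase this product. Hence, $p_kE_k$ is bounded and $p_kE_k^2\to0$. By (4), all late iterates are infeasible, so Lemma 3.1 applies to the whole sequence.

By (12), $K(w_1)\to0$. Thus, $\Lambda_1=\mu(w_1)$ and $K_1=K(w_1)$ for large $k$. For $J\ge1$, the update rule and (11) give

$$|\Lambda_J|\le K_J\le K_1\to0.$$

Using (13) again, we find that $p_{k+1}E_{k+1}\to0$ along the iterations that call the Global Step, and hence along all iterations.

Since $p_kC(w_1)\to\omega$, every late iteration has $C(w_1)>E_k$. It therefore calls the Global Step with $\Lambda=\mu(w_1)$. By (12), $p_k|\Lambda|\to4\omega$, and (13) gives

$$p_kp_{k+1}C(x_{k+1})\to2\omega.$$

The conclusions follow from $p_{k+1}=\rho p_k$ and $aC(x_k)\le|x_k|\le2E_k\le4C(x_k)$. □

Infinite runs can be written in closed form. Take $p_0\ge2$, $\lambda_0=0$, and $x_0=(0,0,y,0,0)$ with $0<|y|\le\omega/p_0$, and solve all subproblems exactly. The computations above then have no error terms:

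$$|\Lambda_0|=\gamma,\qquad C(w_1)=\omega/p_k,\qquad|\Lambda_1|=4\omega/(p_k+4\omega).$$

The Global Step returns $(0,0,-\Lambda_1/(2p_{k+1}),0,0)$. Hence,

$$E_{k+1}=\frac{2\omega}{\rho p_k(p_k+4\omega)}\le\frac{\omega}{p_{k+1}}, \tag{14}$$

and the cycle repeats. With $\gamma=2$ and the published constants, the errors $E_1,E_2,E_3$ are $1/600$, $1/13000$, $1/315000$.

## 4. Penalty Growth

We now assume that no inequality is active at $x^*$ and that $m<n$. The constraints are *curved* at $x^*$ if

$$\nabla h(x^*)d=0,\ d\ne0\quad\Longrightarrow\quad\nabla^2h(x^*)[d,d]\ne0. \tag{15}$$

This holds whenever some combination of the constraint Hessians is definite on the tangent space. Spheres and orthogonality constraints are examples.

A *level path* for a function is a polygonal path on which the function never exceeds its value at the initial point. Any descent method whose line searches stop at or before the first local minimizer generates a level path. Nonmonotone paths are also allowed; only a passage above the initial value is excluded.

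Fix an integer $N\ge1$. An implementation of MIN is *admissible* if:

- (A1) Each subproblem (2) is either solved over $\Delta$, or approximated by the end of a feasible level path for its cost that starts at $w_i$ and has at most $N$ segments.
- (A2) The Global Step follows a level path for $L_p(\Lambda,\cdot)$. It applies the tests (3) at least once every $N$ segments and stops as soon as one is passed.

The search directions, and hence the preconditioner, are arbitrary. The conjugate gradient cycles in Ref. 1 have length at most $n$.

**Theorem 4.1.** Let $x^*$ be a regular minimizer with no active inequalities, let $m<n$, and suppose that (15) holds. Fix $N$, $\rho$, and $\theta$ with $\rho\theta^2\ge1$. For every sufficiently small $\Delta$, there are $\epsilon_0>0$ and $R$ such that the following statements hold whenever

$$x_0\in\Delta,\quad\lambda_0=\mu(x_0),\quad E_0\le\epsilon_0,\quad p_0E_0^2\ge R,\quad p_0C(x_0)^2\le E_0. \tag{16}$$

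(a) If $\rho\theta^2>1$, then in every admissible implementation whose Global Steps terminate, every iteration calls the Global Step, and $E_k/\theta^k$ tends to a positive limit. For small $\eta$, at least $a_0\eta^{-\alpha}$ segments are traversed before any iterate $w$, inner or outer, has $E(w)\le\eta$. Here, $a_0>0$ is independent of $\eta$, and

$$\alpha=\frac{\log(\rho\theta^2)}{4\log(1/\theta)}.$$

(b) If $\rho\theta^2\ge1$, then some admissible implementation, with (2) solved over $\Delta$, keeps all iterates in $\Delta$ and has $E_k=\theta^kE_0$ for every $k$.

The proof is given in Appendix A (Section 6). For the published constants, $\alpha\approx0.288$. Thus, the convergence is linear in the number of outer iterations and sublinear in the number of line searches.

Every feasible $x_0\ne x^*$ close to $x^*$ satisfies (16) for large $p_0$, as do all points in a neighborhood of it that depends on $p_0$. Fixing $p_0=10$ gives no protection. If $f$ and $h$ are both multiplied by $s>0$, then a run with penalty $p$ is a run for the original problem with penalty $sp$. In particular, for large $s$, the theorem applies with all the published constants to

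$$\min\ sx_1,\quad\text{s.t. } s(x_1^2+x_2^2-1)=0.$$

## 5. Quadratic Convergence

The converse of these results requires an estimate for (2) in which the dependence on the penalty is explicit. Active inequalities are allowed again.

**Lemma 5.1.** Let $x^*$ be a regular minimizer satisfying (H). For every sufficiently small $\Delta$, there are $\delta>0$ and $c$ with the following property. Suppose that $w\in\Omega$, $r=|w-x^*|\le\delta$, and $pr^2\le\delta$. If $w^+$ solves (2) over $\Delta$ with $w_i=w$ and $\Lambda_i=\mu(w)$, then

$$w^+\in F,\qquad|w^+-w|\le c\min\{r,K(w)\},\qquad K(w^+)\le\min\{cr,K(w)/2\}.$$

The proof is given in Appendix B (Section 7).

**Theorem 5.1.** Let $x^*$ be a regular minimizer satisfying (H), let $\rho\theta^2<1$, and let $\Delta$ be sufficiently small. Consider an infinite run in which $x_k\in\Delta$ for large $k$, the multipliers passed to the Global Step are bounded, and (2) is solved over $\Delta$ whenever $w_i\in\Delta$. Then, the Global Step is called finitely often, $x_k\to x^*$, and for large $k$,

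$$E_{k+1}\le cE_k^2,\qquad|x_{k+1}-x^*|\le c|x_k-x^*|^2.$$

The method used in the Global Step is arbitrary.

**Proof.** We first show that $q_k=p_kE_k^2$ tends to zero. A success gives $q_{k+1}\le\sigma^2q_k$, and (3b) gives $q_{k+1}\le\rho\theta^2q_k$.

If (3a) holds at $x_{k+1}\in\Delta$, then $\Lambda+2p_{k+1}h(x_{k+1})$ is bounded, by independence of the constraint gradients. Hence, $C(x_{k+1})\le c/p_{k+1}$, and (4) gives $q_{k+1}\le c/p_{k+1}$.

If the Global Step is called finitely often, then $q_k\to0$ geometrically. Otherwise, $p_k\to\infty$, and the three estimates again imply that $q_k\to0$. In particular, $E_k\to0$.

Now let $k$ be large and put $e=|x_k-x^*|$. By (8), $e\le cE_k$, so both $e$ and $p_ke^2$ are small. For $w\in\Omega$ near $x^*$, the system

$$\nabla h(w)d=-h(w),\qquad g_j^Td=0,\quad j\in I,$$

has a solution with $|d|\le cC(w)$. The direction in Step 1 obeys the same bound. Therefore, full steps are accepted and $C(w+d)\le cC(w)^2$. It follows that

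$$|w_0-x^*|\le ce,\qquad C(w_0)\le ce^2.$$

We apply Lemma 5.1 inductively. The first step has length at most $ce$ and gives $K(w_1)\le ce$. Every step at least halves $K$, so the multiplier is always updated, and the later steps have length at most $cK(w_i)$. Thus, $\sum|w_{i+1}-w_i|\le ce$, which keeps the hypotheses of the lemma valid. Since the steps are tangential,

$$C(w_J)\le C(w_0)+c\sum_{i<J}|w_{i+1}-w_i|^2\le ce^2\le cE_k^2.$$

For large $k$, this excludes (F1) and (F2). Condition (F3) would force $K_{J-1}=0$, in which case Step 2 would already have ended. Hence, the iteration succeeds. By (4) and (8),

$$|x_{k+1}-x^*|\le cE_{k+1}\le ce^2\le cE_k^2.\qquad\square$$

**Corollary 5.1.** Let $x^*$ be as in Theorem 4.1, and let $\Delta$ be sufficiently small. Consider the infinite runs of admissible implementations in which all iterates lie in $\Delta$ and (2) is solved over $\Delta$. All these runs converge quadratically if and only if $\rho\theta^2<1$.

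**Proof.** Since $I$ is empty, (H) holds. Also, $\mu$ is bounded on $\Delta$. Apply Theorem 5.1 and Theorem 4.1(b). □

Condition (H) also locates the transition in the family (9). For $\gamma<1$, Theorem 5.1 applies. For $\gamma>1$ and large $p_0$, the run (14) stays in $\Delta$ and satisfies the remaining hypotheses whenever $\rho\theta^2<1$, yet it converges linearly.

The proofs indicate two changes to MIN. The first is to take $\theta<\rho^{-1/2}$, for example $\theta=0.4$ when $\rho=5$. The second is to hold the active inequalities fixed in Step 1 when $E_k$ is small. By (7), the points $x_k$ and $w_0$ then lie in $F$. Lemma 5.1 is needed only for $w\in F$, where its proof uses only the case $S=I$ of (H). With both changes, Theorem 5.1 therefore holds at every regular minimizer.

## 6. Appendix A: Proof of Theorem 4.1

Since $I$ is empty, $\mu$, $K$, and $E$ are Lipschitz continuous on $\Delta$. We need three further estimates.

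First, by Finsler's lemma, there is a $\bar p$ with

$$L_{\bar p}(\lambda^*,x)\ge f(x^*)+a|x-x^*|^2,\qquad x\in\Delta. \tag{17}$$

Second, let $w,w',x\in\Delta$, $\nabla h(w)(x-w)=0$, and $t=|x-w|$. Taylor's theorem, the second-order condition, and (15) give

$$L(\mu(w'),x)\ge L(\mu(w'),w)-K(w)t+at^2,\qquad|h(x)-h(w)|\ge at^2. \tag{18}$$

Third, every segment $[x,x']\subset\Delta$ satisfies

$$\max_{[x,x']}C\ge a|x'-x|^2. \tag{19}$$

To see this, let the segment have length $t$, unit direction $d$, and midpoint $z$. Then,

$$h(x')-h(x)=t\nabla h(z)d+O(t^3),$$

$$h(x')-2h(z)+h(x)=(t^2/4)\nabla^2h(z)[d,d]+O(t^3).$$

By (15) and compactness, $|\nabla h(z)d|+|\nabla^2h(z)[d,d]|\ge a$. This proves (19) for small $\Delta$.

Assume that (16) holds with index $k$ in place of $0$. Write

$$\epsilon=E_k,\qquad p=p_k,\qquad q_k=p\epsilon^2,\qquad\delta=\delta_k=q_k^{-1/4},$$

so that $\epsilon/\sqrt p=(\delta\epsilon)^2$. The constants below may depend on $\rho,\theta,N$, but not on $\epsilon_0\le1$ or $R\ge1$. By the choice of $\epsilon_0$ and $R$, we can make $\epsilon$ and $\delta$ as small, and $p\ge R$ as large, as required.

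*Constraint Step.* We have $C(x_k)\le(\epsilon/p)^{1/2}\le\delta\epsilon$. The Newton step has length at most $c\delta\epsilon$ and is accepted in full. It leaves a violation of at most $cC(x_k)^2\le c\epsilon/p$. Hence, Step 1 stops after one iteration, with

$$|K(w_0)-\epsilon|\le c\delta\epsilon,\qquad C(w_0)\le c(\delta\epsilon)^2. \tag{20}$$

*Kuhn–Tucker Step.* Let $x\in\Delta$ be feasible in the first subproblem, with cost no larger than that of $w_0$. By (18),

$$a|x-w_0|^2+p|h(x)-h(w_0)|^2\le K(w_0)|x-w_0|.$$

Consequently,

$$|x-w_0|\le c\epsilon,\qquad|h(x)-h(w_0)|\le c(\delta\epsilon)^2,\qquad C(x)\le c(\delta\epsilon)^2.$$

For small $\epsilon_0$, a level path therefore cannot reach the boundary of $\Delta$. By (19), each of its segments has length at most $c\delta\epsilon$. For a minimizer over $\Delta$, the second inequality in (18) gives the same bound on $|w_1-w_0|$. In either case, (20) holds for $w_1$ with a larger constant.

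Thus, $K(w_1)>\sigma K_0$, and the multiplier is not updated. Moreover,

$$K(\Lambda_1,w_1)\ge K(w_1)>4C(w_1),\qquad4C(w_1)<2\epsilon,$$

so Step 2 continues. The same argument applies to $w_2$. Then (F3) holds, and the Global Step starts from $w_2$, with $\Lambda=\mu(w_0)$ and $|E(w_2)-\epsilon|\le c\delta\epsilon$.

*Global Step.* Let $\Phi=L_{\rho p}(\Lambda,\cdot)-f(x^*)$. We have $|\Lambda-\lambda^*|+|w_2-x^*|\le c\epsilon$ and $pC(w_2)^2\le c\epsilon^2$. Since $\nabla_xL(\lambda^*,x^*)=0$, it follows that $\Phi(w_2)\le c\epsilon^2$. For large $p$, (17) yields

$$\Phi(x)\ge a|x-x^*|^2+(\rho p/2)C(x)^2-c\epsilon^2,\qquad x\in\Delta.$$

Hence, every level path from $w_2$ remains in the interior of $\Delta$, and its points satisfy

$$|x-x^*|\le c\epsilon,\qquad C(x)\le c(\delta\epsilon)^2. \tag{21}$$

By (19), $E$ changes by at most $c\delta\epsilon$ along each segment. Every point of the path lies within $N$ segments of $w_2$ or of a point at which (3b) failed. Therefore,

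$$E(x)\ge(\theta-c\delta)\epsilon\ge\theta\epsilon/2 \tag{22}$$

on the entire path. Together with (21), this gives $K(x)>C(x)$, so (3a) never holds. A terminating Global Step must stop by (3b), and

$$(\theta-c\delta_k)E_k\le E_{k+1}\le\theta E_k. \tag{23}$$

Also, $p_{k+1}C(x_{k+1})^2\le c\epsilon^2\le E_{k+1}$ for small $\epsilon_0$. Thus, (16) is inherited by iteration $k+1$, provided that $q_{k+1}\ge R$.

*Proof of (a).* Choose $\chi$ with $1<\chi<\rho\theta^2$. For large $R$, (23) gives $q_{k+1}\ge\chi q_k$, which closes the induction. The $\delta_k$ decrease geometrically and are summable. By (23), $E_k/\theta^k$ tends to a positive limit. In particular, $q_k$ is bounded below by a positive multiple of $(\rho\theta^2)^k$.

The Global Step in iteration $k$ lowers $E$ by at least $(1-\theta)E_k/2$, while each segment lowers it by at most $c\delta_kE_k$. It therefore uses at least $aq_k^{1/4}$ segments.

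By (20) and (22), all iterates of iteration $k$ have error at least $\theta E_k/2$. If one of them has error at most $\eta$, then $\theta^k=O(\eta)$. For small $\eta$, iteration $k-1$ has been completed, and its number of segments is at least a positive multiple of

$$(\rho\theta^2)^{k/4}=\theta^{-\alpha k}.$$

This proves (a).

*Proof of (b).* Since $|\nabla\Phi(w_2)|\ge K(w_2)>0$, a short gradient step enters the open set $\{\Phi<\Phi(w_2)\}$. The component $O$ that it enters is polygonally connected. By (21), the closure of $O$ lies in the interior of $\Delta$.

On the boundary of $O$, we have $\Phi=\Phi(w_2)$, so $\Phi$ has a minimizer $\bar x$ in $O$. There, $K(\bar x)=0$, and (21) gives $E(\bar x)<\theta\epsilon$. Follow a level path from $w_2$ toward $\bar x$, and end it at the first point where $E=\theta\epsilon$. Neither test holds earlier, so this Global Step is admissible. It gives $E_{k+1}=\theta E_k$ and $q_{k+1}=\rho\theta^2q_k\ge R$, which closes the induction. □

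## 7. Appendix B: Proof of Lemma 5.1

Write $\Lambda=\mu(w)$. For small $\Delta$, this vector is close to one of the $\lambda^S$. By (H), Finsler's lemma, and continuity,

$$d^T\nabla_x^2L(\Lambda,x)d\ge2a|d|^2-c\sum_{j\in I}(g_j^Td)^2 \tag{24}$$

whenever $x\in\Delta$ and $\nabla h(w)d=0$.

By independence, there is a point $\hat x\in F$ with $\nabla h(w)(\hat x-w)=0$ and $b=|\hat x-w|\le cr$. If $w\in F$, we take $\hat x=w$. For small $\delta$, the point $\hat x$ lies in $\Delta$. Set $G=|P(w)\nabla f(w)|$, so that $G\le cr$.

Let $d=w^+-\hat x$. Then, $\nabla h(w)d=0$ and $g_j^Td\ge0$. By (5), (24), and Taylor's theorem,

$$L(\Lambda,w^+)-L(\Lambda,\hat x)\ge\sum_{j\in I}\bigl(\nu_j(w)-c\,g_j^Td\bigr)g_j^Td+a|d|^2-(G+cb)|d|.$$

The sum is nonnegative for small $\Delta$. Since $w^+$ is a minimizer, the left side is at most

$$p|h(\hat x)-h(w)|^2\le cpb^4\le cb^2.$$

Hence,

$$t=|w^+-w|\le c(G+b)\le cr. \tag{25}$$

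For small $\delta$, the point $w^+$ is interior to $\Delta$. The constraints in (2) are linear, so there is a vector $\xi$ such that

$$\nabla f(w^+)+\nabla h(w^+)^T\zeta+\nabla h(w)^T\xi\in\operatorname{cone}\{g_j:j\text{ active at }w^+\}, \tag{26}$$

where $\zeta=\Lambda+2p(h(w^+)-h(w))$. We have $|\zeta-\Lambda|\le cpt^2\le c$, and independence then shows that $\xi$ is bounded. Thus,

$$K(w^+)\le K(\zeta+\xi,w^+)\le ct\le cr.$$

By (7), $w^+\in F$ for small $\delta$. If $w\notin F$, then $K(w)\ge a$, and the remaining assertions follow.

Suppose that $w\in F$. Then, $b=0$ and $G=K(w)$, so (25) gives $t\le cK(w)$. Define

$$\phi(x)=\nabla_xL(\Lambda,x)-\sum_{j\in I}\nu_j(w)g_j.$$

By (5) and (6), $|\phi(w)|=K(w)$. Hence, $|\phi(w^+)|\le cK(w)$.

Multiply (26) by $P(w)$. Since $P(w)\nabla h(w^+)^T=O(t)$ and $|\zeta-\Lambda|\le cpt^2$, we obtain $|P(w)\phi(w^+)|\le cpt^3$. Finally, (6) and the Lipschitz continuity of $P$ give

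$$K(w^+)=|P(w^+)\phi(w^+)|\le cpt^3+ctK(w)\le c(pr^2+r)K(w).$$

This is at most $K(w)/2$ for small $\delta$. □
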